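# Merit-based Fairness without Identifiable Merits: Combinatorial Semi-Bandits with Shared Reward-dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for merit-based fair combinatorial semi-bandits with reward-dependent delays become linear once a fixed fraction of the feedback is lost. We ask what happens when the unknown delay law depends on the reward but not on the arm. For binary rewards, the means can still be unidentifiable, yet the fair policy is always learnable. Suppose that $L$ of $K$ arms are selected in each of $T$ rounds, and that each reward value is reported within $d$ rounds with probability at least $q$. For every non-constant Lipschitz merit function $f$, the minimax fairness regret has order
$$Ld+\sqrt{KLT/q}+LT\,\omega_f\big((qLT)^{-1/4}\big),$$
where $\omega_f$ is the second-order Ditzian–Totik modulus of smoothness. Smooth merits thus cost $\sqrt T$, a single kink costs $T^{3/4}$, and every exponent in between occurs. With time-stamped reports, the rate is tight in all five parameters when $q$ is bounded away from 1. With anonymous reports, it is tight when $q$ is fixed and $d=O(K/L)$. Our algorithms know neither the delays nor the horizon.

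## 1 Introduction

A platform that allocates tasks or advertisements by merit must estimate that merit from feedback. The feedback may be late or missing, and its fate often depends on the outcome. Accepted work may be confirmed quickly while rejected work stays in dispute. Purchases may be logged more reliably than abandoned visits.

Chen et al. [1] formulated this problem as a fair combinatorial multi-armed bandit (CMAB). For reward-dependent delays, they fill in each missing reward both optimistically and pessimistically. For a fixed merit function, their fairness regret is
$$\widetilde O\Big(\min_{q}\ LK\big((1-q)T+d^*(q)\sqrt T\big)\Big),\tag{1}$$
where $d^*(q)$ is the largest $q$-quantile of the arms' delays. If one report in a hundred never arrives, (1) is linear.

Often, however, all arms pass through the same review or payment system. The delay then depends on the outcome and not on who produced it. *Can a learner be fair when such a system hides an unknown, biased part of the feedback?*

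It is not enough to rank the arms, because fair shares depend on numerical merits. Nor can the learner always recover those merits. The answer is nevertheless yes. Arms with different means reveal the reporting bias, and arms with similar means deserve similar shares whatever the bias is. The regret is determined by the transition between these two regimes.

**Main contributions.** We give two algorithms that calibrate the arms against each other by linear programming. One uses time stamps. The other uses only the anonymous feedback of [1], and recovers comparable statistics from the randomness of fair selection itself.

Under a shared delay law with any fixed loss rates below one, both have fairness regret $O(\sqrt T)$ for smooth merits and $O(T^{3/4})$ for all Lipschitz merits. Their reward regret is $O(\sqrt T)$ in either case. We prove a matching fairness lower bound for each individual merit function, with no logarithmic gap. We also show that linear regret returns with arm-specific delay laws, with a third reward value, or with an outcome that is never reported.

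## 2 Related work

**Delayed bandit.** Lancewicki et al. [2] introduced unrestricted reward-dependent delays and the optimistic-pessimistic estimates used in [1]. Han [3] recently removed the need for reports from the optimal arm. Both study reward maximization, and both handle bias through worst-case bounds on the missing rewards.

**Bandit with fairness constraints.** Wang et al. [4] introduced merit-proportional exposure in bandits and obtained $\widetilde O(\sqrt{KT})$ fairness regret without delays. Chen et al. [1] added multiple plays and delays, and listed matching lower bounds as an open direction. In both papers, all admissible Lipschitz merit functions receive the same exponent of $T$.

**Nonignorable missing data.** A variable that predicts an outcome but does not otherwise affect its reporting is called a nonresponse instrument, or shadow variable. Identification by such variables is well established [5, 6], and here the arm's label plays this role. Mahrooghi et al. [7] use an auxiliary mediator for the same purpose in bandits, under completeness and a bounded condition number. Bücker [8] studies the cost of inference as a shadow variable becomes weak.

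Our guarantees require no instrument strength and hold even where identification fails. Two of our devices are borrowed. Comparing the upper and lower halves of the arms follows Wald's grouping method [9]. Correlating random actions with discounted later feedback is familiar from policy-gradient estimation [10].

## 3 Fair CMAB with Shared Reward-dependent Delays

Let $1\le L<K$ and $\ell=L/K$. In round $t$, the learner chooses marginal probabilities $p_t\in[0,1]^K$ and draws a set $A_t$ of $L$ arms with these marginals. Write $I_{t,a}=\mathbf 1\{a\in A_t\}$.

Arm $a$ has a reward $R_{t,a}\sim\mathrm{Bernoulli}(\mu_a)$ and a delay $D_{t,a}\in\{0,1,\dots,\infty\}$. The pairs $(R_{t,a},D_{t,a})$ are independent across rounds and arms. If $a\in A_t$, its reward is reported at the end of round $t+D_{t,a}$.

With *anonymous reports*, the learner sees only the number $Z^r_{t,a}$ of reports of value $r\in\{0,1\}$ that arrive from arm $a$ in round $t$. This is the information used by the algorithms of [1]. With *time-stamped reports*, it also sees the round in which each report originated.

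Given a merit function $f$, define
$$p_a(z)=\frac{Lf(z_a)}{\sum_b f(z_b)},\qquad z\in[0,1]^K .$$
The fair policy is $p^*=p(\mu)$. As in [1], the fairness regret and reward regret are
$$\mathrm{FR}_T=\sum_{t\le T}\|p_t-p^*\|_1,\qquad \mathrm{RR}_T=\sum_{t\le T}\max\{\langle p^*-p_t,\mu\rangle,0\}.$$

Fix a constant $\gamma\in(0,1)$.

**Assumption 1.** The function $f:[0,1]\to(0,\infty)$ is Lipschitz and non-constant, and $\rho=\max f/\min f$ satisfies $L\rho/(\rho+K-1)\le1-\gamma$.

With $\gamma=0$, the last inequality is the feasibility condition of [1]. Only the anonymous algorithm needs it to be strict. Assumption 1 gives
$$\ell/\rho\le p_a(z)\le\min\{\rho\ell,1-\gamma\}.\tag{2}$$
Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $f$ and $\gamma$.

**Assumption 2.** Given $R_{t,a}=r$, the delay has an unknown law $G_r$ that is the same for all arms. For some $q\in(0,1]$ and integer $d\ge0$, both laws satisfy $G_r([0,d])\ge q$.

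Let $\mathcal I(q,d)$ be the class of these instances. The remaining delay mass is unrestricted and may lie at infinity. The following theorem shows the limits of what can be learned.

**Theorem 3.** *Let $q\le1-\gamma$, and allow time stamps. The class $\mathcal I(q,d)$ contains two indistinguishable instances that disagree on every arm's merit. Moreover, every algorithm has worst-case $\mathbb E[\mathrm{FR}_T]\gtrsim LT$ if the class is enlarged in any one of these ways:*

1. *the laws $G_r$ may depend on the arm;*
2. *rewards may take values in $\{0,\frac12,1\}$, with Assumption 2 holding for all three;*
3. *only $G_1$ must satisfy $G_r([0,d])\ge q$.*

To state the rates, put $\varphi(x)=\sqrt{x(1-x)}$ and $\Delta_u^2f(x)=f(x-u)-2f(x)+f(x+u)$. The Ditzian–Totik modulus [11] is
$$\omega_f(\delta)=\sup\big\{|\Delta_u^2f(x)|:\ 0\le u\le\delta\varphi(x),\ x\pm u\in[0,1]\big\}.$$
Finally, define
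$$\Psi=\sqrt{KLT/q}+LT\,\omega_f\big((qLT)^{-1/4}\big).$$

## 4 Algorithms for Shared Reward-dependent Delays

Both algorithms run in epochs and hold the selection vector $p$ fixed within each epoch. They compute vectors $X^1,X^0$ with means $\alpha_1\mu$ and $\alpha_0(\mathbf 1-\mu)$. The factors $\alpha_1,\alpha_0$ are unknown but common to all arms. The algorithms then look for scalings that make the two vectors add up to $\mathbf 1$.

Write $\|z\|=K^{-1}\sum_a|z_a|$. Given a ranking of the arms, let $H^+$ and $H^-$ be its top and bottom $\lfloor K/2\rfloor$ arms, and set
$$\sigma(z)=\frac1K\Big(\sum_{a\in H^+}z_a-\sum_{a\in H^-}z_a\Big),\qquad \|z\|_\sigma=\|z\|+\sqrt K\,|\sigma(z)|.$$

Sets are drawn by dependent rounding [12]. Given $p\in[0,1]^K$ with sum $L$, this returns a set $A$ of size $L$ with $\mathbb P(a\in A)=p_a$ and $\mathbb P(a,b\in A)\le p_ap_b$ for $a\ne b$.

> **Algorithm 1: Fair CALibration (FCAL)**
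>
> **Input:** $f,K,L$. **Init:** $p=\ell\mathbf 1$.
>
> For $j=1,2,\dots$:
> 1. For $n=2^j$ rounds, draw $A_t$ from $p$ by dependent rounding, with fresh randomness.
> 2. Compute $X^1,X^0$ for this epoch by (3) or (4). If $j=1$, go to the next epoch.
> 3. Define $\sigma$ by ranking the coordinates of the *previous* epoch's $X^1$.
> 4. Minimize $\|b_1X^1-z\|_\sigma+\|b_0X^0-(\mathbf 1-z)\|_\sigma$ over $b_0,b_1\ge0$ and $z\in[0,1]^K$.
> 5. Set $p=p(z)$.

Ties are broken by a fixed rule. Step 4 is a linear program with $O(K)$ variables, and it is solved $O(\log T)$ times.

### 4.1 FCAL-S Algorithm

Let $E$ be an epoch of length $n$ with last round $t_E$. With time stamps, FCAL-S uses
$$X^r_a=\frac1n\sum_{t\in E}\frac{I_{t,a}}{p_a}\mathbf 1\{R_{t,a}=r,\ t+D_{t,a}\le t_E\}.\tag{3}$$

**Theorem 4.** *For every instance in $\mathcal I(q,d)$ and every $T$, FCAL-S satisfies*
$$\mathbb E[\mathrm{FR}_T]\lesssim Ld+\Psi,\qquad \mathbb E[\mathrm{RR}_T]\lesssim Ld+\sqrt{KLT/q}.$$

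The algorithm does not use $(q,d)$, so the bounds hold for the best admissible pair.

To see where $\omega_f$ comes from, suppose the means have spread $S$. The linear program recovers them up to sampling noise and a common shift $s$ of their log-odds, where $|s|S$ is at most about $(qLT)^{-1/2}$. A common change in the log-merits leaves the policy unchanged. Only a second difference of $\log f$, with steps $s$ and $S$, causes unfairness. The worst case has both steps near $(qLT)^{-1/4}$.

### 4.2 FCAL-A Algorithm

Without time stamps, raw counts include reports generated under earlier policies. Their scale factors therefore differ between arms. FCAL-A removes this effect by correlating the reports with the selection noise:
$$X^r_a=\frac1n\sum_{t\in E}\frac{I_{t,a}-p_a}{p_a(1-p_a)}\sum_{k=0}^{t_E-t}w_kZ^r_{t+k,a},\qquad w_k=\frac1{(1+\ell k)\log^2(e+\ell k)}.\tag{4}$$

**Theorem 5.** *Let $\Lambda=q^{-1/2}(1+\ell d)\log^2(e+\ell d)$. For every instance in $\mathcal I(q,d)$ and every $T$, FCAL-A satisfies*
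$$\mathbb E[\mathrm{FR}_T]\lesssim Ld+\Lambda\Psi,\qquad \mathbb E[\mathrm{RR}_T]\lesssim Ld+\Lambda\sqrt{KLT/q}.$$

Unlike (1), these bounds have no $(1-q)T$ term. The tail of the delay law has no effect on the exponent of $T$.

## 5 Lower Bound and Examples

**Theorem 6.** *Let $q\le1-\gamma$, $d\le T$ and $qLT\ge K$. Every algorithm, even one that receives time stamps and knows $q,d,T$, satisfies*
$$\sup_{\mathcal I(q,d)}\mathbb E[\mathrm{FR}_T]\gtrsim Ld+\Psi .$$

FCAL-S therefore has minimax optimal fairness regret up to constants. So does FCAL-A when $q$ is fixed and $d=O(K/L)$, since $\Lambda$ is then bounded.

**Corollary 7.** *Under the conditions of Theorem 6, the minimax fairness regret with time stamps has the following orders. They also hold for anonymous reports when $\Lambda$ is bounded.*

| Merit function | Minimax fairness regret |
|---|---|
| $f'$ is Lipschitz | $Ld+\sqrt{KLT/q}$ |
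| $1+\max\{x-\frac12,0\}^\beta$ with $1\le\beta\le2$ | $Ld+\sqrt{KLT/q}+q^{-\beta/4}(LT)^{1-\beta/4}$ |
| Unequal one-sided derivatives at a point of $(0,1)$ | $Ld+\sqrt{KLT/q}+q^{-1/4}(LT)^{3/4}$ |

The last row includes the piecewise linear versions of the threshold merits suggested in [1]. Rounding their corners lowers the exponent from $3/4$ to $1/2$. The extra cost of a kink does not depend on $K$, because all arms help to estimate the same bias.

## 6 Conclusion & Future Work

When binary rewards share an unknown reward-dependent delay law, merit-based fairness can be learned despite permanent, biased loss of feedback. Its minimax cost is governed by the second-order smoothness of the merit function.

We have not determined whether anonymous reports must cost more than time-stamped ones when $q$ is small or $d$ is much larger than $K/L$. We also do not claim that the reward regret bounds are optimal. A further question is which structured families of non-binary rewards escape Theorem 3.

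## A Proofs of the Theorems

Write $h=\log f$, applied coordinatewise to vectors. This function is bounded and Lipschitz. Expanding the logarithm gives $\Delta_u^2h(x)=\Delta_u^2f(x)/f(x)+O(u^2)$. Hence
$$\Omega(\delta):=\omega_f(\delta)+\delta^2\asymp\omega_h(\delta)+\delta^2.\tag{5}$$
Since $f$ is continuous and non-constant, we can fix $0<x_0<x_1<1$ with $f(x_0)\ne f(x_1)$.

### A.1 Proof of Theorem 3

We begin with two facts that are also used for Theorem 6.

A *two-level instance* $(x,y)$ gives mean $x$ to a first group of $K_1=\lfloor K/2\rfloor$ arms and mean $y$ to the rest. The first group's total fair share is $LK_1e^v/(K_1e^v+K-K_1)$, where $v=h(x)-h(y)$. Its derivative in $v$ is $\gtrsim L$ on $|v|\le\log\rho$. Thus the fair policies of $(x,y)$ and $(x',y')$ satisfy
$$\|p^*-p^{*\prime}\|_1\gtrsim L\,|h(x)-h(y)-h(x')+h(y')|.\tag{6}$$

In a *loss instance* with rates $(q_1,q_0)$, reward $r$ is reported immediately with probability $q_r$ and otherwise never. Each selection yields a one, a zero or silence. Let $P,Q$ be the laws of the interaction under two loss instances. Then $\mathrm{KL}(P,Q)=\sum_a\mathbb E_P[N_a]\,\mathrm{KL}_a$, where $N_a$ counts selections of $a$ and $\mathrm{KL}_a$ is the divergence of one selection. The Bretagnolle–Huber inequality [13, Ch. 14] states that $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. So nonnegative functions $U,V$ of the interaction with $U+V\ge g$ satisfy
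$$\mathbb E_PU+\mathbb E_QV\ge\tfrac g2e^{-\mathrm{KL}(P,Q)}.\tag{7}$$

By subdividing $[x_0,x_1]$, choose $x<x'$ with $f(x)\ne f(x')$ such that $x/x'$ and $(1-x')/(1-x)$ are at least $1-\gamma$. Compare the following two kinds of arm:

- mean $x$ with rates $\big(1,\frac{1-x'}{1-x}\big)$;
- mean $x'$ with rates $\big(\frac x{x'},1\big)$.

Both report a one with probability $x$ and a zero with probability $1-x'$. Making all arms of the first kind, or all of the second, proves the first claim.

For the three enlargements, use these two alternatives on the first group only.

1. Let the second group be Bernoulli$(\frac12)$ and always report immediately.
2. Let the second group have constant reward $\frac12$, and always report this value immediately.
3. Set $q_0=0$ in both alternatives, and give the second group mean zero.

In each case the divergence is zero, while (6) separates the fair policies by $\gtrsim L$. Applying (7) to the two fairness regrets finishes the proof. ∎

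### A.2 Proof of Theorem 4

Write $z^{(1)}=z$ and $z^{(0)}=\mathbf 1-z$. Define the *spread* $S(z)=\min_c\|z-c\mathbf 1\|$. It is a seminorm, it is at most $\|z\|$, and the minimum is attained at a median. In particular, $S(h(z))\lesssim S(z)$. Define the log-odds shift
$$\tau_s(x)=\frac{e^sx}{e^sx+1-x}.$$
We need four lemmas.

**Lemma 8.** *For $z,z'\in[0,1]^K$ and $v=h(z)-h(z')$,*
$$\|p(z)-p(z')\|_1\le2\rho L\,S(v),\qquad \|p(z)-p(z')\|_\infty\le2\rho\ell\,\|v\|_\infty.$$

*Proof.* Interpolate linearly between the two vectors of log-merits. Along this path each share $p_a$ is at most $\rho\ell$ and has derivative $p_a(v_a-\sum_bp_bv_b/L)$. Each derivative is at most $2\rho\ell\|v\|_\infty$ in absolute value. For every $c$, their absolute values sum to at most $2\sum_ap_a|v_a-c|$. Integrating gives both claims. ∎

Fix an epoch $E$ of length $n\ge2d$. Let $\mathcal G$ be generated by all selections, rewards and delays of earlier rounds, including those not yet observed. Given $\mathcal G$, the vector $p$ is fixed and the blocks $(A_t,(R_{t,a},D_{t,a})_a)$, $t\in E$, are independent.

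**Lemma 9.** *For estimator (3), there are deterministic $\alpha_0,\alpha_1>0$ with the following property. If $c$ is $\mathcal G$-measurable and $|c_a|\le\bar c_a$ for constants $\bar c_a$, then, with $\Lambda=1$,*
$$\mathbb E\Big(\sum_ac_a\big(X^r_a/\alpha_r-\mu^{(r)}_a\big)\Big)^2\lesssim\frac{\Lambda^2}{q\ell n}\sum_a\bar c_a^2.\tag{8}$$

*Proof.* The covariance matrix $C$ of the rounding indicators has zero row sums and nonpositive off-diagonal entries. Therefore
$$y^\top Cy=\tfrac12\sum_{a\ne b}|C_{ab}|(y_a-y_b)^2\le2\sum_aC_{aa}y_a^2\le2\sum_ap_ay_a^2.$$
Suppose that variables $Q_a$ are independent of each other and of the selected set. Conditioning on that set gives
$$\operatorname{Var}\Big(\sum_aI_{t,a}Q_a\Big)\le\sum_ap_a\operatorname{Var}Q_a+2\sum_ap_a(\mathbb EQ_a)^2\le2\sum_ap_a\mathbb EQ_a^2.\tag{9}$$

Put $\alpha_r=n^{-1}\sum_{t\in E}G_r([0,t_E-t])$, so that $\alpha_r\ge q/2$. Then $\mathbb E[X^r_a\mid\mathcal G]=\alpha_r\mu_a^{(r)}$. Applying (9) and (2) in each round yields
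$$\operatorname{Var}\Big(\sum_ac_aX_a^r\,\Big|\,\mathcal G\Big)\le\frac{2\rho\alpha_r}{\ell n}\sum_a\bar c_a^2.$$
Dividing by $\alpha_r^2$ proves (8). ∎

The next lemma is deterministic. Let $X'$ be the vector ranked in Step 3. For positive $\alpha_0,\alpha_1,\alpha'$, put
$$\eta=\sum_{r=0}^1\|X^r/\alpha_r-\mu^{(r)}\|_\sigma+\|X'/\alpha'-\mu\|.$$

**Lemma 10.** *For the vector $z$ found in Step 4, there is $s\in[-1,1]$ such that*
$$|s|\,S(\mu)\le8\eta/\sqrt K,\qquad S\big(h(z)-h(\tau_s\mu)\big)\lesssim\eta.$$

*Proof.* If $\eta>1/4$, take $s=0$ and use the boundedness of $h$. So assume $\eta\le1/4$. Write $\theta_r=b_r\alpha_r$ for the minimizer, and let $\theta=\max(\theta_0,\theta_1)$.

The choice $b_r=1/\alpha_r$, $z=\mu$ is feasible, so the optimal value is at most $\eta$. Put $v=\theta_1\mu+\theta_0(\mathbf 1-\mu)$. The triangle inequality gives
$$\|\theta_r\mu^{(r)}-z^{(r)}\|\le(1+\theta_r)\eta,\qquad\|v-\mathbf 1\|_\sigma\le(1+\theta)\eta.\tag{10}$$
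Choose $r$ with $\|\mu^{(r)}\|\ge1/2$. Then $\theta_r/2\le1+(1+\theta_r)/4$, so $\theta_r\le5$. It follows that
$$\min(\theta_0,\theta_1)\le5,\qquad S(z)\le5S(\mu)+6\eta.$$

*Case 1: $S(\mu)\le10\eta$.* Here $S(h(z)-h(\mu))\lesssim S(z)+S(\mu)\lesssim\eta$, so $s=0$ works.

*Case 2: $S(\mu)>10\eta$.* Splitting at a median shows that $\sigma(X')=S(X')$. Since $|\sigma(y)|\le\|y\|$ for every $y$, we obtain
$$\sigma(\mu)\ge S(\mu)-2\eta\ge\tfrac45S(\mu).$$
Every coordinate of $v$ is at most $\theta$, so (10) gives $1-\theta\le(1+\theta)/4$. Thus $\theta\ge3/5$ and $1+\theta\le\frac83\theta$. Also $\sigma(v-\mathbf 1)=(\theta_1-\theta_0)\sigma(\mu)$. Using (10) again,
$$\frac{|\theta_1-\theta_0|}{\theta}\le\frac{4\eta}{\sqrt K\,S(\mu)}\le\frac12.$$
Hence $\min(\theta_0,\theta_1)\ge\theta/2$ and $\theta\le10$.

Set $s=\log(\theta_1/\theta_0)$. Then
$$|s|\le\frac{2|\theta_1-\theta_0|}{\theta}\le\min\Big\{1,\frac{8\eta}{\sqrt K\,S(\mu)}\Big\}.$$
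Finally, $\tau_s(\mu_a)=\theta_1\mu_a/v_a$, so $|\tau_s(\mu_a)-\theta_1\mu_a|\le|1-v_a|$. By (10), $\|z-\tau_s\mu\|\le22\eta$. The Lipschitz property of $h$ completes the proof. ∎

**Lemma 11.** *For all $\delta>0$ and $|s|\le1$,*
$$S\big(h(\tau_s\mu)-h(\mu)\big)\lesssim\Omega(\delta)\Big(1+\frac{|s|\,S(\mu)}{\delta^2}\Big).$$

*Proof.* We use [11, Theorem 2.1.1]. It gives absolute constants $C,\delta_0>0$ such that, for continuous $h$ and $0<\delta\le\delta_0$,
$$\inf_g\big(\|h-g\|_\infty+\delta^2\|\varphi^2g''\|_\infty\big)\le C\omega_h(\delta).$$
The infimum is over functions $g$ whose derivative is locally absolutely continuous on $(0,1)$.

If $\delta>\min(\delta_0,1/2)$, the lemma follows from $\Omega(\delta)\ge\delta^2$ and the boundedness of $h$. Otherwise put $B=\Omega(\delta)/\delta^2\ge1$. By (5), we can choose $g$ with $\|h-g\|_\infty\lesssim B\delta^2$ and $\|\varphi^2g''\|_\infty\lesssim B$.

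We first control $g'$. Each point of $J=[\delta^2,1-\delta^2]$ lies in a subinterval of $J$ of length $\delta^2$. Since $h$ is Lipschitz, the mean value theorem gives $|g'|\lesssim B$ somewhere in that subinterval. Since $\varphi^2\ge\delta^2/2$ on $J$, the variation of $g'$ on the subinterval is also $\lesssim B$. Thus $|g'|\lesssim B$ on $J$.

Outside $J$, replace $g$ by its tangent lines at the endpoints of $J$. All three bounds then hold on $[0,1]$. Consequently $\psi=\varphi^2g'$ has Lipschitz constant $\lesssim B$.

Now $\partial_u\tau_u(x)=\varphi^2(\tau_u(x))$, and $\tau_u$ is $e^{|u|}$-Lipschitz. Therefore
$$\big|g(\tau_sx)-g(x)-g(\tau_sy)+g(y)\big|=\Big|\int_0^s\big(\psi(\tau_ux)-\psi(\tau_uy)\big)du\Big|\lesssim B|s||x-y|.$$
Replacing $g$ by $h$ costs at most $4\|h-g\|_\infty\lesssim\Omega(\delta)$. Take $y$ to be a median of $\mu$ and average over $x=\mu_a$. ∎

The rest of the proof uses the estimator only through (8). We keep $\Lambda\ge1$ general so that the argument also serves for Theorem 5.

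*Part 1: Fairness regret.* Consider an epoch $j\ge2$ with $2^{j-1}\ge2d$, and let $n=2^j$. Define $\eta$ using the factors in (8) for epochs $j$ and $j-1$.

The coefficients of $\sigma$ are fixed before epoch $j$ and have absolute value at most $1/K$. Applying (8) to them and to the coordinate vectors gives
$$\mathbb E\eta\lesssim\Lambda\sqrt{K/(qLn)}.\tag{11}$$
Let $\delta=(qLT)^{-1/4}$. By Lemmas 8, 10 and 11, the policy used in epoch $j+1$ satisfies
$$\mathbb E\|p(z)-p^*\|_1\lesssim L\,\mathbb E\eta+L\Omega(\delta)\Big(1+\frac{\mathbb E\eta}{\sqrt K\delta^2}\Big)\lesssim\Lambda\sqrt{\frac{KL}{qn}}+L\Omega(\delta)\Big(1+\Lambda\sqrt{\frac Tn}\Big).$$

Epoch $j+1$ has $2n$ rounds and starts by time $T$ only if $n\le T$. Summing over these powers of two bounds the total by a constant times
$$\Lambda\big(\sqrt{KLT/q}+LT\,\Omega(\delta)\big)\le2\Lambda\Psi,$$
where we used $LT\delta^2=\sqrt{LT/q}$. The initial epochs not covered by this argument contain $O(d+1)$ rounds, each costing at most $2L$. Since $L\le\sqrt{KLT/q}$, we conclude that $\mathbb E[\mathrm{FR}_T]\lesssim Ld+\Lambda\Psi$.

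*Part 2: Reward regret.* Let $p'=p(\tau_s\mu)$, and let $c$ be a median of $\mu$. Since $|\tau_s(x)-x|\le|s|/4$, Lemma 8 gives $\|p^*-p'\|_\infty\lesssim\ell|s|$. Both vectors sum to $L$, so Lemmas 8 and 10 give
$$|\langle p^*-p(z),\mu\rangle|\le|\langle p^*-p',\mu-c\mathbf 1\rangle|+\|p'-p(z)\|_1\lesssim L|s|S(\mu)+L\eta\lesssim L\eta.$$
Using (11) and summing as in Part 1 yields $\mathbb E[\mathrm{RR}_T]\lesssim Ld+\Lambda\sqrt{KLT/q}$. ∎

### A.3 Proof of Theorem 5

It suffices to prove (8) for estimator (4), with $\Lambda=1/(\sqrt q\,w_d)$. The weights decrease from $w_0=1$ and satisfy
$$\ell\sum_{k\ge0}w_k\le1+\int_0^\infty\frac{dx}{(1+x)\log^2(e+x)}\le1+e<4.\tag{12}$$

Fix $r$. For $t\in E$ and any round $m\le t_E$, define
$$J_{t,m,a}=\begin{cases}w_{m+D_{m,a}-t}&\text{if }R_{m,a}=r\text{ and }t\le m+D_{m,a}\le t_E,\\0&\text{otherwise.}\end{cases}$$
Also put
$$V_{t,a}=\sum_{m\le t_E}I_{m,a}J_{t,m,a},\qquad \xi_{t,a}=\frac{I_{t,a}-p_a}{p_a(1-p_a)}.$$
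Then $nX_a^r=\sum_{t\in E}\xi_{t,a}V_{t,a}$.

*Part 1: The mean.* Given $\mathcal G$, the variable $\xi_{t,a}$ is centered and independent of all other rounds up to $t_E$. Moreover, $\xi_{t,a}I_{t,a}=I_{t,a}/p_a$. So only the terms with $m=t$ contribute, and $\mathbb E[X^r_a\mid\mathcal G]=\alpha_r\mu_a^{(r)}$, where
$$\alpha_r=\frac1n\sum_{t\in E}\sum_{k=0}^{t_E-t}w_kG_r(\{k\})\ge\frac{qw_d}2.$$

*Part 2: The variance.* Each summand $I_{m,a}J_{t,m,a}$ of $V_{t,a}$ lies in $[0,1]$. By (2), its mean given everything generated before round $m$ is at most the constant $\beta_m=\rho\ell\,\mathbb EJ_{t,m,a}$.

The delay law does not depend on $m$, and for each fixed delay the map $m\mapsto m+D-t$ is injective. Hence $\sum_m\beta_m\le\rho\ell\sum_kw_k\le4\rho$. Expanding the square and conditioning the later factor in each product gives
$$\mathbb EV_{t,a}^2\le\sum_m\beta_m+2\sum_{m<m'}\beta_m\beta_{m'}\lesssim1.\tag{13}$$

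Let $\Phi=n\sum_ac_aX^r_a$. Fix $t\in E$, and condition on $\mathcal G$ and on all other blocks of the epoch. Up to an additive constant, $\Phi=\sum_aI_{t,a}c_aQ_{t,a}$, where
$$Q_{t,a}=\frac{\sum_{m\ne t}I_{m,a}J_{t,m,a}}{p_a(1-p_a)}+\frac{J_{t,t,a}}{p_a}+\sum_{t'\in E\setminus\{t\}}\xi_{t',a}J_{t',t,a}.$$
Under this conditioning, $Q_{t,a}$ depends only on $(R_{t,a},D_{t,a})$. Thus (9) applies.

By (2), $p_a(1-p_a)\gtrsim\ell$. Together with (13), this bounds the second moments of the first two terms of $Q_{t,a}$ by a constant times $\ell^{-2}$. Given $\mathcal G$ and $(R_{t,a},D_{t,a})$, the third term is a sum of independent centered variables. By (12), its second moment is $\lesssim\ell^{-1}\sum_kw_k^2\lesssim\ell^{-2}$. Therefore $\mathbb EQ_{t,a}^2\lesssim\ell^{-2}$.

The Efron–Stein inequality bounds the variance of a function of independent blocks by the sum, over blocks, of its expected variance given the other blocks. Applying it conditionally on $\mathcal G$, and then using (9), gives
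$$\mathbb E\operatorname{Var}(\Phi\mid\mathcal G)\le2\rho\ell\sum_{t\in E}\sum_a\bar c_a^2\,\mathbb EQ_{t,a}^2\lesssim\frac n\ell\sum_a\bar c_a^2.$$
Dividing by $n^2\alpha_r^2\ge n^2q^2w_d^2/4$ proves (8). ∎

### A.4 Proof of Theorem 6

Fix an algorithm, and let $\mathcal R$ be its worst-case expected fairness regret over $\mathcal I(q,d)$.

*Part 1: The delay term.* Consider the two-level instances $(x_0,x_0)$ and $(x_1,x_0)$, with every delay equal to $d$. They are indistinguishable during the first $d$ rounds. By (6), $\mathcal R\gtrsim Ld$.

*Part 2: The sampling term.* We use Assouad's method. Let $m=\lceil\sqrt{qLT/K}\rceil\le2\sqrt{qLT/K}$. Cutting $[x_0,x_1]$ into $m$ equal pieces gives points $x,x'$ with $|x-x'|\le1/m$ and $|f(x)-f(x')|\gtrsim1/m$.

Form $K_1$ disjoint pairs of arms, and give any leftover arm mean $x$. A sign vector $\nu\in\{\pm1\}^{K_1}$ assigns means $(x,x')$ or $(x',x)$ to each pair. Use loss rates $(q,q)$.

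The total merit does not depend on $\nu$. So flipping sign $i$ changes the fair shares of pair $i$ by $\gtrsim\ell/m$. Since $x,x'\in[x_0,x_1]$, the divergence $\mathrm{KL}_{\nu,i}$ caused by this flip is $\lesssim qm^{-2}\mathbb E_\nu N_i$, where $N_i$ counts selections from the pair. As $\sum_iN_i\le LT$, the average of $\mathrm{KL}_{\nu,i}$ over $\nu$ and $i$ is $\lesssim1$.

Apply (7) to the regret on each pair, average over $\nu$, and use Jensen's inequality:
$$\mathcal R\gtrsim\frac{T\ell}m\sum_i2^{-K_1}\sum_\nu e^{-\mathrm{KL}_{\nu,i}}\gtrsim\frac{LT}m\gtrsim\sqrt{KLT/q}.$$

*Part 3: The smoothness term.* Let $\delta=(qLT)^{-1/4}$. We claim that, whenever $0<u\le\delta\varphi(x)$ and $x\pm u\in[0,1]$,
$$LT|\Delta_u^2h(x)|\lesssim\mathcal R+LT\delta^2.\tag{14}$$
By exchanging the two reward labels and reflecting $f$, we may assume $x\le1/2$. Note that $u^2\le\delta^2x$. If $u>\gamma x/2$, then $u\le2\delta^2/\gamma$, and (14) follows because $h$ is Lipschitz.

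Otherwise, set $c=(x+u)/x$ and $c'=(1-x)/(1-x-u)$. Both lie in $[1,(1-\gamma/2)^{-1}]$. Consider the following two-level loss instances.

| Instance | Means | Rates $(q_1,q_0)$ |
|---|---|---|
| $P$ | $(x/c,\ x)$ | $(cq,\ q)$ |
| $Q$ | $(x,\ x+u)$ | $(q,\ c'q)$ |

All four rates lie in $[q,1-\gamma/2]$, so both instances belong to $\mathcal I(q,d)$.

In both instances, an arm of the second group reports a one with probability $q(x+u)$ and a zero with probability $q(1-x)$. An arm of the first group reports a one with probability $qx$ in both. Its probabilities of reporting a zero differ by
$$q\big(c'(1-x)-1+x/c\big)=\frac{qu^2}{(x+u)(1-x-u)}\le4q\delta^2.$$
Under $Q$, this arm reports a zero with probability at least $q/2$ and is silent with probability at least $\gamma/2$. Bounding KL by $\chi^2$, one selection contributes at most
$$16q^2\delta^4\Big(\frac2q+\frac2\gamma\Big)\lesssim q\delta^4=\frac1{LT}.$$
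Hence $\mathrm{KL}(P,Q)\lesssim1$. By (6) and (7),
$$\mathcal R\gtrsim LT\,|h(x/c)-2h(x)+h(x+u)|.$$
Since $x/c-(x-u)=u^2/(x+u)\le\delta^2$ and $h$ is Lipschitz, (14) follows.

Part 2 gives $LT\delta^2=\sqrt{LT/q}\lesssim\mathcal R$. Taking the supremum in (14) and using (5) therefore yields $LT\omega_f(\delta)\lesssim\mathcal R$. The three parts together prove the theorem. ∎

### A.5 Proof of Corollary 7

By Theorems 4–6, it remains to evaluate $\omega_f(\delta)$ for $\delta\le1$.

If $f'$ is Lipschitz, then $\omega_f(\delta)\lesssim\delta^2$, so the smoothness term is absorbed by $\sqrt{KLT/q}$.

Every Lipschitz $f$ has $\omega_f(\delta)\lesssim\delta$. At an interior point $x$ with unequal one-sided derivatives, $|\Delta_u^2f(x)|/u$ has a positive limit as $u\downarrow0$. Since $\omega_f$ is nondecreasing, $\omega_f(\delta)\asymp\delta$. This gives the last row and the case $\beta=1$.

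For $1<\beta\le2$, the function in the middle row has a $(\beta-1)$-Hölder derivative, so $\omega_f(\delta)\lesssim\delta^\beta$. Taking $x=1/2$ and $u=\delta/2$ gives $\omega_f(\delta)\ge(\delta/2)^\beta$. ∎
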